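# *Aligned, yet not identified*: Short Proofs and a Correction for the Formal Guarantees of AnchorNCE

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Vo, Martínez-García, Fischer and Valera states that all smooth minimizers of their alignment–entropy objective block-identify the information shared by $M$ modalities. **This theorem is false as stated, so it cannot be proved at full strength.** We give counterexamples in every latent dimension. From dimension two on, a Box–Muller map with a multiplied angle attains the global minimum while erasing a shared label. We then give an elementary proof of a corrected theorem. Under the original hypotheses, minimizers discard all private information and recover the shared factors locally, almost surely. A Jacobian identity characterizes global recovery. For a positive density on a connected latent space, the bijection originally claimed holds exactly when the learned map is proper. We also prove the companion result on the asymptotics of AnchorNCE at full strength, by a short direct argument.

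## 1. Introduction

A shared representation of multimodal data has two jobs: it must ignore whatever is private to one modality, and it must keep whatever the modalities have in common. Vo et al. [1] train such representations with AnchorNCE, a contrastive loss that pulls each modality toward the mean of all of them. They support the loss with two results. Their Proposition 1 computes its limit for many negative samples. Their Proposition 2, the main guarantee, asserts that minimizers of an entropy surrogate of this limit do both jobs.

The second job is the difficult one. Maximal entropy makes the representation uniform, but a smooth map can produce a uniform output while identifying distinct inputs. The proof in [1] excludes this possibility by citing a bijectivity statement [3, Prop. 5] that fails on open domains.

**Contributions.**

1. **Counterexamples.** We refute [1, Prop. 2] for every shared dimension $d\ge1$, every $M\ge2$ and every entropy weight $\lambda>0$ (Proposition 2).
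2. **Corrected guarantee.** We describe all minimizers and determine which of them identify the shared factors (Proposition 3). The conclusion is necessarily weaker than the one claimed in [1]. The proof uses no earlier identifiability result.
3. **Asymptotics.** We prove all of [1, Prop. 1], with rate $O(1/K)$ in the number $K$ of negatives (Proposition 1). The argument needs neither the Berry–Esseen theorem nor the minimization theorem of [2], on which [1] relies.

All proofs are in Appendix A.

## 2. Background and related work

### 2.1. Alignment and uniformity

Wang and Isola [2] split the limiting InfoNCE loss into an alignment term and a uniformity term, and showed that the uniform law minimizes the latter. The rate $O(1/K)$ for InfoNCE appears in Whiteley [9]. Zhao et al. [10, Lemma 4] also give a self-contained proof that the uniform law is the only minimizer. We have not compared our argument with theirs and claim no priority over it. Our key inequality is an instance of a known principle: for a positive definite kernel, magnitude bounds diversity [11, 12].

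### 2.2. Block-identifiability

Von Kügelgen et al. [4] introduced a three-step argument, which was extended to several modalities in [5, 6] and is followed in [1]. It constructs an encoder of zero loss from conditional distribution functions (the Darmois construction). It then excludes private variables by a contradiction involving partial derivatives. Finally, it invokes Zimmermann et al. [3, Prop. 5], according to which a differentiable map between simply connected oriented manifolds without boundary is bijective whenever it carries one finite positive density to another.

The closest work to ours is the revised version of Cai et al. [7]. For a two-modality objective, and assuming that the Darmois construction is smooth, they prove almost-sure *local* identifiability. They point out that distant latent states may still share a representation, and they discuss properness as a route to global recovery. Mikulasch and Zenke [8] also note that global invertibility requires a condition such as properness.

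The distinction between local and global recovery, and the remedy of properness, are therefore not ours. Nor have we compared our examples and proofs in detail with the appendix of [7]. Relative to the theorem stated there, we treat the anchor objective for all $M$, drop the smoothness assumption on the Darmois construction, and give an exact criterion for injectivity.

Two classical ideas are used below: the Box–Muller transform [13], and the proof of Hadamard's global inverse theorem by a flow (see [14, 15]).

## 3. AnchorNCE: what can be guaranteed

### 3.1. Assumptions on the data generating process

We work in the model of [1]. Let $M\ge2$. The latent vector $\mathbf z=(\mathbf s,\mathbf w_1,\dots,\mathbf w_M)$ ranges over a product $\mathcal Z=\mathcal S\times\mathcal W_1\times\dots\times\mathcal W_M$ of open Euclidean sets, with $\mathcal S\subseteq\mathbb R^d$. The hypotheses are as follows.

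- The density $p_{\mathbf z}$ is smooth and almost everywhere positive on $\mathcal Z$.
- Modality $m$ is $\mathbf x_m=f_m(\mathbf s,\mathbf w_m)$, for a diffeomorphism $f_m:\mathcal S\times\mathcal W_m\to\mathcal X_m$.
- For $m\ne n$, the variable $\mathbf w_m$ is independent of $(\mathbf s,\mathbf w_n)$. This is the content-invariance assumption of [1].

The shared variable $\mathbf s$ then has a continuous density $p$. This is immediate for mutually independent blocks, and Lemma 4(a) covers the general case. The set $\mathcal S_+=\{p>0\}$ is open and has probability one. We write $C=(0,1)^d$, and $|B|$ for the Lebesgue measure of a set $B$.

### 3.2. Identifiability of shared factors

**Definition 1 (Block-identifiability).** Encoders $g_1,\dots,g_M$ *block-identify* $\mathbf s$ if $g_m(\mathbf x_m)=h_m(\mathbf s)$ for injective maps $h_m$ on $\mathcal S$.

In [1] the maps $h_m$ are required to be invertible. Our counterexamples rule out even injectivity on a set of probability one.

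We begin with the contrastive loss itself, which needs no latent model. Take measurable encoders with values in a unit sphere. Put $\tilde{\mathbf a}=\frac1M\sum_m g_m(\mathbf x_m)$, assume as in [1] that $\tilde{\mathbf a}\neq0$ almost surely, and let $\mu$ be the law of the anchor $\mathbf a=\tilde{\mathbf a}/\|\tilde{\mathbf a}\|$. Define

$$
\kappa(u,v)=e^{u^\top v/\tau},\qquad U(u)=\int\kappa(u,v)\,d\mu(v),\qquad
\mathcal A=-\frac1{M\tau}\sum_{m=1}^M\mathbb E\big[g_m(\mathbf x_m)^\top\mathbf a\big].
$$

With $K$ independent copies $\mathbf a^1,\dots,\mathbf a^K$ of the anchor as negatives, the AnchorNCE loss is

$$
\mathcal L_K=\mathcal A+\lambda\,\mathbb E\log\Big(e^{1/\tau}+\sum_{j=1}^K\kappa(\mathbf a,\mathbf a^j)\Big).
$$

**Proposition 1 (Asymptotics of AnchorNCE).** *For $\tau,\lambda>0$,*

$$
\lim_{K\to\infty}(\mathcal L_K-\lambda\log K)=\mathcal A+\lambda\int\log U\,d\mu. \tag{1}
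$$

1. *The term $\mathcal A$ is minimal exactly when $g_1(\mathbf x_1)=\dots=g_M(\mathbf x_M)$ almost surely.*
2. *The uniform law $\sigma$ is the unique minimizer of $\int\log U\,d\mu$ over all laws $\mu$ on the sphere. Hence encoders with uniform anchors, when they exist, are exactly the minimizers of the second term.*
3. *The error in (1) is at most $\lambda e^{4/\tau}/K$.*

The identifiability claim concerns smooth encoders $g_m:\mathcal X_m\to C$ and the surrogate called AnchorAlignEnt in [1]:

$$
\mathcal L=\mathbb E\Big[\frac1M\sum_{m=1}^M\|g_m(\mathbf x_m)-\tilde{\mathbf a}\|^2\Big]-\lambda H(\tilde{\mathbf a}). \tag{2}
$$

Here $H$ is differential entropy, taken to be $-\infty$ for a law without a density. Since $|C|=1$, the quantity $-H(\tilde{\mathbf a})$ is the Kullback–Leibler divergence from the uniform law. Consequently,

$$
\mathcal L\ge0,\quad\text{with equality iff all }g_m(\mathbf x_m)\text{ agree a.s. and are uniform on }C. \tag{3}
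$$

**Claim ([1, Prop. 2]).** *Under the assumptions of Section 3.1, all smooth minimizers of (2) block-identify $\mathbf s$.*

Call a map $h:\mathcal S\to C$ *proper* if preimages of compact subsets of $C$ are compact. Let $\Phi$ and $\varphi$ denote the standard normal distribution function and density.

**Proposition 2 (The claim is false).** *Let $M\ge2$ and $\lambda>0$. Let $\mathbf x_m=(\mathbf s,\mathbf w_m)$, where the $\mathbf w_m$ are independent standard normals, independent of $\mathbf s$. In both cases below, the assumptions of Section 3.1 hold and the smooth encoders $g_m(s,w_m)=h(s)$ minimize (2). Yet $h$ is not injective on any set of probability one.*

1. ***Winding.** Let $d\ge2$, let $\mathbf s$ be uniform on $\mathcal S=C$, and let $k\ge2$ be an integer. With $R=\sqrt{-2\log s_1}$, set*
$$
h(s)=\big(\Phi(R\cos2\pi ks_2),\ \Phi(R\sin2\pi ks_2),\ s_3,\dots,s_d\big). \tag{4}
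$$
*The shared label $\lfloor k\mathbf s_2\rfloor$ is then independent of $h(\mathbf s)$.*
2. ***Folding.** Let $d\ge1$ and $\mathcal S=\mathbb R^d$. Give $\mathbf s$ the smooth density constructed in Appendix A.2, which vanishes only where $s_1=\pm1$, and take the proper map*
$$
h(s)=\big(\Phi(s_1^3-3s_1),\ \Phi(s_2),\dots,\Phi(s_d)\big).
$$

**Remark.** The map (4) is a real-analytic self-map of the open cube that preserves the uniform law. It therefore also contradicts [3, Prop. 5] in the form used in [1, 4]. The same encoders attain the minimum of the pairwise alignment–entropy objectives of [4, 5].

The following statement replaces the claim.

**Proposition 3 (Identifying shared information).** *Under the assumptions of Section 3.1, let $g_1,\dots,g_M$ minimize (2) among smooth encoders.*

1. *There is a single smooth map $h:\mathcal S\to C$ with $g_m(f_m(s,w_m))=h(s)$ for all $m$, $s$ and $w_m$. The variable $h(\mathbf s)$ is uniform on $C$.*
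2. *We have $|\det Dh|\ge p$ on $\mathcal S$, so $h$ is a local diffeomorphism on $\mathcal S_+$. It is injective on $\mathcal S_+$ if and only if $|\det Dh|=p$ there.*
3. *Suppose that $\mathcal S$ is connected and $p>0$ everywhere. Then $h$ is a bijection onto $C$ if and only if it is proper, and in that case the encoders block-identify $\mathbf s$. For $d=1$, properness is automatic.*

By (3), all encoders of the form in result 1 are minimizers, so that description is exact. In result 3, winding shows that positivity alone does not give injectivity when $d\ge2$. Folding shows that properness does not give it when the density is only almost everywhere positive.

## 4. Conclusion

Minimizing the anchor alignment–entropy objective removes private information and, almost surely, prevents local collapse of the shared factors. It does not ensure that all shared information is kept: in (4), a label of entropy $\log k$ is lost at the global optimum, for any $k$. Global recovery needs a further condition, such as those in Proposition 3. The asymptotic decomposition in [1] is correct, and nothing here bears on the experiments reported there.

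## A. Proofs

### A.1. Proof of Proposition 1

**Convergence and result 3.** Put $b=e^{2/\tau}$ and

$$
X=\frac1K\sum_{j=1}^K\frac{\kappa(\mathbf a,\mathbf a^j)}{U(\mathbf a)},\qquad Y=X+\frac{e^{1/\tau}}{K\,U(\mathbf a)}.
$$

The signed error in (1) is $\lambda\,\mathbb E\log Y$. Given $\mathbf a$, the variable $X$ averages $K$ independent variables with mean $1$ and values in $[1/b,b]$. Thus $\mathbb EX=1$ and $\mathbb E(X-1)^2\le b/K$. Since $X\le Y\le X+b/K$,

$$
(X-1)-b(X-1)^2\le 1-\frac1X\le\log Y\le X-1+\frac bK .
$$

Taking expectations gives $-b^2/K\le\mathbb E\log Y\le b/K$.

**Result 1.** Unit vectors satisfy $u^\top v\le1$, with equality only for $u=v$. So $\mathcal A\ge-1/\tau$, with equality exactly when the encoders agree almost surely. Equal constant encoders attain this value.

**Result 2.** For a finite signed measure $\alpha$ on the sphere, expanding the exponential gives

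$$
I(\alpha):=\iint\kappa\,d\alpha\,d\alpha=\sum_{j\ge0}\frac1{\tau^jj!}\Big\|\int u^{\otimes j}\,d\alpha(u)\Big\|^2\ge0 .
$$

If $I(\alpha)=0$, all moments of $\alpha$ vanish, so $\alpha=0$ by polynomial approximation. By rotation invariance, $\kappa_0=\int\kappa(u,v)\,d\sigma(v)$ does not depend on $u$.

Let $d\nu=d\mu/U$, and let $t$ be the total mass of $\nu$. The inequality $xy\le(x^2+y^2)/2$ and the symmetry of $\kappa$ yield

$$
I(\nu)=\iint\frac{\kappa(u,v)}{U(u)U(v)}\,d\mu(v)\,d\mu(u)\le\iint\frac{\kappa(u,v)}{U(u)^2}\,d\mu(v)\,d\mu(u)=t .
$$

Hence $0\le I(\nu-t\sigma)=I(\nu)-\kappa_0t^2\le t-\kappa_0t^2$, so $t\le1/\kappa_0$. By Jensen's inequality,

$$
\int\log U\,d\mu\ge-\log t\ge\log\kappa_0 .
$$

The law $\sigma$ attains this bound. Conversely, equality in the second inequality forces $\nu=t\sigma$. Equality in the first makes $U$ constant $\mu$-almost everywhere, so that $\mu$ is a multiple of $\nu$. Together these give $\mu=\sigma$. ∎

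### A.2. Proof of Proposition 2

By (3), the encoders are global minimizers as soon as $h(\mathbf s)$ is uniform on $C$.

**Result 1.** The model clearly satisfies Section 3.1. Write $k\mathbf s_2=J+\Theta$ with $J=\lfloor k\mathbf s_2\rfloor$. Then $J$ is uniform on $\{0,\dots,k-1\}$ and $\Theta$ is uniform on $[0,1)$. The variables $J,\Theta,\mathbf s_1,\mathbf s_3,\dots,\mathbf s_d$ are independent.

Since $\mathbb P(R>r)=e^{-r^2/2}$, the vector $(R\cos2\pi\Theta,R\sin2\pi\Theta)$ is a standard normal vector in polar coordinates. Applying $\Phi$ to its entries shows that $h(\mathbf s)$ is uniform.

The value $h(\mathbf s)$ depends on $\mathbf s_2$ only through $\Theta$, so it is independent of $J$. Finally, any set of probability one contains two points that differ by $1/k$ in the second coordinate and agree in the others. Such points have the same image.

**Result 2.** It suffices to treat $d=1$, because the remaining coordinates can be taken to be independent standard normals. The cubic $\gamma(s)=s^3-3s$ maps

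$$
I_1=(-\infty,-1),\qquad I_2=(-1,1),\qquad I_3=(1,\infty)
$$

diffeomorphically onto $(-\infty,2)$, $(-2,2)$ and $(-2,\infty)$, respectively. Choose a smooth function $\chi$ that equals $0$ on $(-\infty,-2]$, equals $1$ on $[2,\infty)$, and lies strictly between $0$ and $1$ elsewhere. The weights

$$
\omega_1=(1-\chi)^2,\qquad\omega_2=2\chi(1-\chi),\qquad\omega_3=\chi^2
$$

sum to one, and $\omega_j$ is positive exactly on $\gamma(I_j)$. Define $p(\pm1)=0$ and

$$
p(s)=\omega_j(\gamma(s))\,\varphi(\gamma(s))\,|\gamma'(s)|\qquad(s\in I_j).
$$

This function is positive away from $\pm1$. It is smooth because $\omega_1,\omega_2$ vanish to infinite order at $\gamma(-1)=2$, and $\omega_2,\omega_3$ do so at $\gamma(1)=-2$.

Changing variables on each $I_j$ shows that $\gamma$ pushes $p$ forward to $\sum_j\omega_j\varphi=\varphi$. So $p$ is a probability density, Section 3.1 is satisfied, and $h(\mathbf s)=\Phi(\gamma(\mathbf s))$ is uniform. The map $h$ is proper because $|\gamma(s)|\to\infty$ as $|s|\to\infty$. Any set of probability one contains all three $\gamma$-preimages of almost every point of $(-2,2)$, so $h$ is not injective on it. ∎

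### A.3. Proof of Proposition 3

**Step 1. Minimizers depend only on the shared variable.**

The infimum of $\mathcal L$ is zero. When the Darmois map $s\mapsto\big(\mathbb P(\mathbf s_i\le s_i\mid\mathbf s_{<i}=s_{<i})\big)_{i\le d}$ is a smooth map into $C$, applying it in every modality gives zero loss, as in [4]. Lemma 4(b) below covers the general case.

A minimizer therefore satisfies the equality conditions in (3). Since $p_{\mathbf z}>0$ almost everywhere, the identity

$$
g_m(f_m(s,w_m))=g_n(f_n(s,w_n))
$$

holds almost everywhere on $\mathcal Z$, and hence everywhere by continuity. For $n\ne m$, the right side does not involve $w_m$. The common value is thus a smooth function $h(s)$, and $h(\mathbf s)$ is uniform by (3).

**Step 2. Uniformity bounds the Jacobian.**

We use the area formula [16, §3.3]: for a $C^1$ map $h$ from an open subset of $\mathbb R^d$ to $\mathbb R^d$ and a Borel set $B$ in its domain, $\int_B|\det Dh|=\int\#(B\cap h^{-1}(y))\,dy$. For every ball $B\subset\mathcal S$, it gives

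$$
\int_Bp\ \le\ \mathbb P\big(h(\mathbf s)\in h(B)\big)\ =\ |h(B)|\ \le\ \int_B|\det Dh| . \tag{5}
$$

Shrinking $B$ to a point yields $p\le|\det Dh|$. By the inverse function theorem, $h$ is a local diffeomorphism on $\mathcal S_+$.

If $h$ is injective on $\mathcal S_+$, both inequalities in (5) are equalities for $B\subset\mathcal S_+$. Hence $p=|\det Dh|$ on $\mathcal S_+$.

Conversely, suppose that this identity holds and that two distinct points of $\mathcal S_+$ have the same image. They have disjoint neighborhoods $O,O'\subset\mathcal S_+$ that $h$ maps diffeomorphically onto one nonempty open set $T$. Then

$$
|T|=\mathbb P(h(\mathbf s)\in T)\ge\int_{O\cup O'}|\det Dh|=2|T|,
$$

which is impossible.

**Step 3. Properness gives a bijection.**

Assume now that $\mathcal S$ is connected and $p>0$ everywhere, so that $Dh$ is invertible everywhere. Suppose that $h$ is proper, and fix $y\in C$. Solutions of $\dot s=Dh(s)^{-1}(y-h(s))$ satisfy

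$$
h(s(t))=y+e^{-t}\big(h(s(0))-y\big). \tag{6}
$$

The right side stays on a compact segment in $C$. By properness, each solution stays in a compact subset of $\mathcal S$. It therefore exists for all $t\ge0$ and has a limit point in $h^{-1}(y)$.

Each $x\in h^{-1}(y)$ has an open neighborhood $O_x$ that $h$ maps diffeomorphically onto a ball centered at $y$. By (6), a solution that enters $O_x$ remains there and converges to $x$. So every solution converges to a point of $h^{-1}(y)$. Moreover, the starting points attracted to a given $x$ form a nonempty open set, by continuous dependence on initial conditions. These sets partition the connected space $\mathcal S$, so $y$ has exactly one preimage.

Conversely, a bijective local diffeomorphism has a continuous inverse and is therefore proper.

If $d=1$, then $h'$ has no zero on the interval $\mathcal S$, so $h$ is strictly monotone. Its image is a subinterval of $(0,1)$ of length one. Thus $h$ is bijective, and hence proper. ∎

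### A.4. Regularity

The following lemma is unnecessary if one assumes that $p$ is continuous and that the Darmois map is a smooth map into $C$. The second property does not follow from Section 3.1: for the uniform law on an L-shaped region, the Darmois map is discontinuous.

**Lemma 4.** *Under the assumptions of Section 3.1, (a) $\mathbf s$ has a continuous density, and (b) the infimum of $\mathcal L$ over smooth encoders is zero.*

*Proof of (a).* Choose $1>\varepsilon_n\downarrow0$ and increasing compact products $E_n=\prod_mE_{n,m}$, with $E_{n,m}\subset\mathcal W_m$ and $\sum_m\mathbb P(\mathbf w_m\notin E_{n,m})\le\varepsilon_n$. The functions $p_n(s)=\int_{E_n}p_{\mathbf z}(s,w)\,dw$ are continuous.

Each $\mathbf w_m$ is independent of $\mathbf s$, so any density $p$ of $\mathbf s$ satisfies $(1-\varepsilon_n)p\le p_n\le p$ almost everywhere. For $j\ge n$, it follows that

$$
0\le p_j-p_n\le\frac{\varepsilon_n}{1-\varepsilon_1}\,p_1
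$$

almost everywhere, and hence everywhere by continuity. Thus $p_n$ converges locally uniformly to a version of $p$.

*Proof of (b).* It suffices to find smooth maps $h:\mathcal S\to C$ with $H(h(\mathbf s))$ arbitrarily close to zero, and to set $g_m(f_m(s,w_m))=h(s)$. Write $\eta$ for the binary entropy function. For densities $q_0,q_1$ on a unit cube, we use the standard mixture bounds

$$
(1-t)H(q_0)+tH(q_1)\le H\big((1-t)q_0+tq_1\big)\le(1-t)H(q_0)+tH(q_1)+\eta(t). \tag{7}
$$

**One cube.** Let $\mathbf u$ be uniform on $Q_0=(-\frac12,\frac12)^d$, and put

$$
F(u)=\sum_i(1-4u_i^2)^{-1/2},\qquad N(u)=u^\top\nabla F(u)=\sum_i4u_i^2(1-4u_i^2)^{-3/2}.
$$

Then $\mathbb EF(\mathbf u)<\infty$, and $N$ increases strictly along rays from the origin. For $\delta>0$, let $\Psi_\delta(u)=e^{-\delta F(u)}u$ on $Q_0$ and $\Psi_\delta=0$ elsewhere. This is a smooth map $\mathbb R^d\to Q_0$, with Jacobian determinant $e^{-d\delta F}(1-\delta N)$ on $Q_0$.

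Within $Q_0$, the map preserves each ray and has derivative $e^{-\delta F}(1-\delta N)$ along it. It is therefore injective on each of $\{\delta N<1\}$ and $\{\delta N>1\}$, which together have full measure. Changing variables on these two sets and applying the lower bound in (7), we obtain

$$
H(\Psi_\delta(\mathbf u))\ge-\eta\big(\mathbb P(\delta N(\mathbf u)>1)\big)-d\delta\,\mathbb EF(\mathbf u)-\mathbb E\,\ell(\delta N(\mathbf u)),
$$

where $\ell(x)=\max(0,-\log|1-x|)$. The first two terms tend to zero with $\delta$.

For the third, note that $\ell$ is integrable on $(0,\infty)$ and tends to zero at the origin. So $\bar\ell(x)=\frac1x\int_0^x\ell$ is bounded and tends to zero as $x\downarrow0$. By Tonelli's theorem and bounded convergence,

$$
\frac1\rho\int_0^\rho\mathbb E\,\ell(\delta N(\mathbf u))\,\mathrm d\delta=\mathbb E\,\bar\ell(\rho N(\mathbf u))\longrightarrow0\qquad(\rho\downarrow0).
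$$

The third term thus tends to zero along some sequence $\delta\to0$. Given $\varepsilon\in(0,1)$, we may therefore fix $\Psi=\Psi_\delta$ with $H(\Psi(\mathbf u))\ge-\varepsilon$.

**Gluing.** Write $\mathcal S$ as a union of closed cubes with disjoint interiors, locally finite in $\mathcal S$. Whitney cubes [17, Ch. VI] will do, or the unit grid if $\mathcal S=\mathbb R^d$. Since $p$ is continuous, we can subdivide each cube finitely so that the resulting cubes $Q$ satisfy

$$
\sum_Q|Q|\max_Qp\le\frac1{1-\varepsilon}. \tag{8}
$$

Let $c_Q$ and $l_Q$ be the center and side length of $Q$, and let $c$ be the center of $C$. The locally finite sum

$$
h(s)=c+\sum_Q\Psi\big((s-c_Q)/l_Q\big)
$$

is smooth. It takes values in $C$, because at most one summand is nonzero at each point.

Let $r$ be the density of $c+\Psi(\mathbf u)$. By (8), $h(\mathbf s)$ has a density $q\le r/(1-\varepsilon)$. Hence $r=(1-\varepsilon)q+\varepsilon q'$ for some density $q'$ on $C$. Since $H(q')\le0$, the upper bound in (7) gives

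$$
H(q)\ge-\frac{\varepsilon+\eta(\varepsilon)}{1-\varepsilon},
$$

and the right side tends to zero with $\varepsilon$. ∎
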